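# SHARP CONVERGENCE CONDITIONS OF THE MASSOR METHOD FOR CONSTRAINED SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** Li and Ma gave three conditions for the convergence of the modified accelerated symmetric SOR-like (MASSOR) method when the (1,1) block is symmetric positive definite, the off-diagonal block has full column rank and the (2,2) block is zero. We drop the rank assumption and allow any maximal monotone (2,2) block for which the problem is solvable. Keeping the first two conditions, we look for the best form of the third. It is unchanged if the last two values of the new block are suitably weighted. For the ordinary projected or proximal iteration, it remains sufficient for all subdifferential blocks exactly when the relaxation factor $h$ is at most $(\sqrt5-1)/2$. For that iteration we find the necessary and sufficient condition for $h\le 4/5$, and bounds for $h>4/5$ that meet as $h\to1$. Under full column rank, suitable parameters give it the convergence factor $1-c/\sqrt\kappa$ for every subdifferential block, where $\kappa$ is the condition number of the preconditioned Schur complement and $c>0$ is absolute.

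**Keywords** Saddle point problem, MASSOR method, Arrow–Hurwicz method, maximal monotone operator, convergence analysis.

**MSC(2010)** 65F10, 65K15, 47H05.

## 1. Introduction

We study the iterative solution of the saddle point problem

$$\begin{pmatrix} A & B\\ -B^{\mathrm T} & C\end{pmatrix}\begin{pmatrix}x\\ y\end{pmatrix}\ni\begin{pmatrix}p\\ -q\end{pmatrix},\tag{1.1}$$

where $A\in\mathbb R^{m\times m}$ is symmetric positive definite, $B\in\mathbb R^{m\times n}$ is nonzero, and $C$ is a maximal monotone, possibly set-valued, operator on $\mathbb R^n$. Mixed finite elements lead to $C=0$, and stabilized elements to a positive semidefinite matrix $C$. Quadratic programs with inequality constraints, contact problems and total variation denoising lead to $C=\partial g$, where $g$ is the indicator function of a closed convex set. Throughout, $g$ denotes a proper closed convex function.

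For $C=0$, the SOR-like method [9] and the GSOR method [2] have many descendants. Li and Ma [14] proposed the MASSOR method, which uses a nonsingular symmetric matrix $Q$ and three parameters $\alpha,\beta,\omega$. Put

$$h=\frac{\alpha-\alpha\omega-\omega}{(1-\omega)(\alpha+\omega)},\qquad \tau=\frac{\omega(2-\omega)}{(1-\beta\omega)(1-\omega+\beta\omega)},\qquad \lambda=(1-h)\tau\mu,\tag{1.2}$$

where $\mu$ runs over the eigenvalues of $Q^{-1}B^{\mathrm T}A^{-1}B$. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme values of $\lambda$. In this notation, [14, Theorem 3.2] says that for $C=0$ and $B$ of full column rank the method converges if

$$|h|<1,\qquad Q/\tau\ \text{is positive definite},\qquad \lambda_{\max}<2(1+h).\tag{1.3}$$

This form covers both sign cases of that theorem.

The case $C=0$ is well understood. The optimal factor of GSOR is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ with $\kappa=\lambda_{\max}/\lambda_{\min}$ [2], and further parameters do not lower it [16, 18]. Rank-deficient $B$ and nonsymmetric $A$ are treated in [11, 19], and semidefinite matrices $C$ in [3, 7].

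Less is known under constraints. Projecting the update of $y$ gives the Arrow–Hurwicz method [1] for a quadratic primal function, which Zhu and Chan [22] found very effective for image denoising. The convergence theorems for constant steps that are known to us, such as that of He, You and Yuan [12] (see also [6]), bound $\tau\mu_{\max}$ by a constant. This excludes the range of (1.3) in which overrelaxation accelerates. Square-root acceleration under constraints has been obtained by changing the iteration, through extrapolation [5, 17] or through projection in a Lyapunov norm [15].

In this paper we assume the first two conditions in (1.3) and the solvability of (1.1), and prove the following.

- The method extends to (1.1) with a weight $r\in(-1,1)$ on the previous value of $C$. We find the best bound on $\lambda_{\max}$ that guarantees convergence for all maximal monotone $C$. For $r=h$ it is $2(1+h)$, so the theorem of [14] holds unchanged for every $C$ and every rank of $B$ (Theorem 3.1 and Corollary 3.1).
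- For the ordinary projected or proximal iteration, $r=0$, and for $h\le4/5$, we find the necessary and sufficient condition for convergence with all $C=\partial g$. For $h>4/5$ we give bounds that meet as $h\to1$. In particular, $\tau\mu_{\max}\le2/(1-h)$ suffices for all $0<h<1$ (Theorem 3.2).
- If $B$ has full column rank, the same iteration with suitable parameters has convergence factor at most $1-c/\sqrt\kappa$ for every $g$ (Theorem 3.3 and Corollary 3.2).

Our main tool comes from control theory. It consists of Zames–Falb multipliers and their factorization [20, 21], with exponential weights as in [8, 13]. What is new is the choice of multipliers and the matching counterexamples. Cycles built from roots of unity were used for the heavy-ball method in [10].

Section 2 describes the method, and Section 3 contains the convergence analysis. Section 4 applies the results to examples, and Section 5 concludes.

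## 2. The MASSOR method for constrained problems

We take the splitting $D-L-U$ of [14] and place the new block in $U$:

$$D=\begin{pmatrix}\alpha A&0\\0&Q\end{pmatrix},\quad L=\begin{pmatrix}-A&0\\B^{\mathrm T}&\beta Q\end{pmatrix},\quad U=\begin{pmatrix}\alpha A&-B\\0&(1-\beta)Q-C\end{pmatrix}.$$

The forward sweep updates $y$ with step $\tau_1=\omega/(1-\beta\omega)$ and uses a known value $w^{(k)}$ of $C$. The backward sweep has step $\tau_2=\omega/(1-\omega+\beta\omega)$ and uses the new value $w^{(k+1)}$. Since $\tau_1+\tau_2=\tau$, adding the two updates gives the following scheme with $r=\tau_1/\tau_2$. We treat $r$ as a free parameter.

**The constrained MASSOR method.** Let $\alpha\omega(2-\omega)(1-\omega)(\alpha+\omega)(1-\beta\omega)(1-\omega+\beta\omega)\ne0$. From arbitrary $x^{(0)},y^{(0)},w^{(0)}$, compute for $k=0,1,\dots$

$$\begin{cases}
x^{(k+\frac12)}=\frac{\alpha}{\alpha+\omega}x^{(k)}-\frac{\omega}{\alpha+\omega}A^{-1}(By^{(k)}-p),\\[1mm]
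y^{(k+1)}=y^{(k)}+\tau Q^{-1}\Big(B^{\mathrm T}x^{(k+\frac12)}-q-\frac{w^{(k+1)}+rw^{(k)}}{1+r}\Big),\quad w^{(k+1)}\in C(y^{(k+1)}),\\[1mm]
x^{(k+1)}=\frac{\alpha-\alpha\omega-\omega}{\alpha(1-\omega)}x^{(k+\frac12)}-\frac{\omega}{\alpha(1-\omega)}A^{-1}(By^{(k+1)}-p).
\end{cases}\tag{2.1}$$

For $C=0$ and $w^{(0)}=0$ this is the method of [14]. For $r=0$ and $C=\partial g$, the second line is the usual proximal step, and it is a projection if $g$ is an indicator function. From now on we assume that

$$|h|<1,\qquad |r|<1,\qquad W=Q/\tau\ \text{is positive definite},\qquad (1.1)\ \text{has a solution}.\tag{2.2}$$

By Minty's theorem [4], the second line of (2.1) has a unique solution, obtained from one resolvent of $C$ in the $W$-inner product. We say that the method *converges* if $(x^{(k)},y^{(k)})$ tends to a solution of (1.1) for all initial vectors.

Every pair $|h|<1$, $\tau\ne0$ can be realized. Take $\omega\in(0,1)$ with $4\omega/\tau\le2-\omega$, and set

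$$\alpha=\frac{\omega(1+h-h\omega)}{(1-\omega)(1-h)},\qquad \beta=\frac12+\frac1\omega\sqrt{\Big(1-\frac\omega2\Big)^2-\frac{\omega(2-\omega)}\tau}.$$

Multiply $x$ by $A^{1/2}$, $p$ by $A^{-1/2}$, $y$ by $W^{1/2}$, and $q,w$ by $W^{-1/2}$. This preserves maximal monotone operators and subdifferentials, so in the proofs we may take $A=W=I$. The numbers $\lambda$ are then the eigenvalues of $H=(1-h)B^{\mathrm T}B$. With $\xi_k=x^{(k+1/2)}$, $y_k=y^{(k)}$ and $w_k=w^{(k)}$, the method reads

$$\xi_k=h\xi_{k-1}+(1-h)(p-By_k),\qquad y_{k+1}-y_k=B^{\mathrm T}\xi_k-q-\frac{w_{k+1}+rw_k}{1+r}.\tag{2.3}$$

The vector $\xi_0$ is arbitrary because $\alpha\neq0$. Also, $x^{(k+1)}$ is a fixed affine combination of $\xi_k$ and $p-By_{k+1}$. So it is enough to study (2.3).

A *filter* is a series $\mathcal U(z)=\sum_{j\ge0}\mathcal U_jz^{-j}$ with real, absolutely summable coefficients. It acts on sequences by $(\mathcal Ua)_k=\sum_j\mathcal U_ja_{k-j}$. Fix a solution $(x^*,y^*)$ and let $w^*=B^{\mathrm T}x^*-q$. Put $e_k=y_k-y^*$ and $d_k=w_k-w^*$ for $k\ge1$, and $e_k=d_k=0$ for $k\le0$. Eliminating $\xi_k$ from (2.3) gives

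$$d=-F_He+f,\qquad F_\lambda(z)=\frac{(1+r)z}{z+r}\Big(1-\frac1z+\frac{\lambda}{z-h}\Big).\tag{2.4}$$

Here $F_H$ acts as $F_\lambda$ on the eigenspace of $H$ belonging to $\lambda$. The sequence $f$ comes from the initial vectors, and $\sum_k\rho^{-k}\|f_k\|<\infty$ for every $\rho>\max\{|h|,|r|\}$.

We also need some special solutions. If $p=q=0$, $Hv=\lambda v$ and $|z|\ge1$, then

$$y_k=z^kv,\qquad \xi_k=-\frac{(1-h)z}{z-h}By_k,\qquad w_k=-F_\lambda(z)y_k\tag{2.5}$$

satisfy both equations in (2.3). The zeros of $F_\lambda$ in $|z|\ge1$ are those of $\chi_\lambda(z)=(z-1)(z-h)+\lambda z$, and $\chi_\lambda(-1)=2(1+h)-\lambda$. Hence

$$\text{if }\lambda_{\max}\ge2(1+h),\text{ the method does not converge for }C=0,\ p=q=0.\tag{2.6}$$

## 3. Convergence of the constrained MASSOR method

We write $\varepsilon=1-h$. For $z=e^{i\theta}$ on the unit circle $\mathbb T$, we write $u=1-\cos\theta$. For $0<\rho\le1$, a *$\rho$-multiplier* is a function

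$$N(z)=\gamma_0-\sum_{j\ne0}\gamma_j\rho^{|j|}z^j,\qquad \gamma_j\ge0,\quad \sum_{j\ne0}\gamma_j\le\gamma_0,\quad \sum_{j\ne0}\gamma_j\rho^{|j|}<\gamma_0 .$$

Put $\tilde e_k=\rho^{-k}e_k$ and $\tilde d_k=\rho^{-k}d_k$. The first lemma is a version of the argument of [8, 20, 21]. We prove it because $C$ may be set-valued.

**Lemma 3.1.** *Let $N$ be a $\rho$-multiplier, and suppose that $C=\partial g$ or that $N$ is constant. Then there are filters $\mathcal U,\mathcal V$ such that $1/\mathcal U$ is a filter, $N=\mathcal V\,\overline{\mathcal U}$ on $\mathbb T$, and*

$$\sum_{k=1}^T\big\langle(\mathcal U\tilde e)_k,(\mathcal V\tilde d)_k\big\rangle\ge0\qquad\text{for all }T.\tag{3.1}$$

**Proof.** If $N$ is constant, take $\mathcal U=1$, $\mathcal V=N$ and use monotonicity. So let $C=\partial g$.

The logarithmic series shows that $\log(N/\gamma_0)$ has real summable Laurent coefficients. Write it as $L_1(z)+L_2(z)$, where $L_2$ contains the positive powers. Set $\mathcal V=\gamma_0e^{L_1(z)}$ and $\mathcal U=e^{L_2(1/z)}$. For square summable sequences $a,b$, Parseval's identity gives

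$$\langle\mathcal Ua,\mathcal Vb\rangle=\sum_k\Big\langle b_k,\ \gamma_0a_k-\sum_{j\ne0}\gamma_j\rho^{|j|}a_{k-j}\Big\rangle.\tag{3.2}$$

Let $G(e)=g(y^*+e)-g(y^*)-\langle w^*,e\rangle$. Then $G\ge0$, $G(0)=0$ and $d_k\in\partial G(e_k)$.

Suppose first that $\nabla G$ is Lipschitz continuous. Let $a\in\ell^2$ vanish for $k\le0$, and put $b_k=\rho^{-k}\nabla G(\rho^ka_k)$. Then $b\in\ell^2$ and $\langle b_k,a_k\rangle\ge0$. With $t=\rho^{j+|j|}\le1$, convexity and $G(0)=0$ give

$$\langle b_k,a_k-\rho^{|j|}a_{k-j}\rangle\ge\rho^{-2k}\big(G(\rho^ka_k)-t\,G(\rho^{k-j}a_{k-j})\big).$$

The right-hand side sums over $k$ to $(1-\rho^{|j|-j})\sum_k\rho^{-2k}G(\rho^ka_k)\ge0$. Hence (3.2) is nonnegative.

Now choose $a$ so that $\mathcal Ua$ equals $\mathcal U\tilde e$ for $k\le T$ and vanishes afterwards. Since $1/\mathcal U$ is a filter, $a\in\ell^2$, and $a_k=\tilde e_k$, $b_k=\tilde d_k$ for $k\le T$. Then (3.2) is the sum in (3.1).

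For general $G$, the Moreau envelope $G_s$ is convex and nonnegative, vanishes at $0$, and has a Lipschitz gradient with $\nabla G_s(e_k+sd_k)=d_k$ [4]. So (3.1) holds with $e+sd$ in place of $e$. Let $s\to0$. □

**Lemma 3.2.** *Let $N$ be as in Lemma 3.1, with $\rho>\max\{|h|,|r|\}$. Suppose that*

$$\operatorname{Re}\big(N(z)F_\lambda(\rho z)\big)>0\quad\text{on }\mathbb T$$

*for every positive eigenvalue $\lambda$ of $H$. If $H$ is singular, suppose also that $\rho=1$ and $\operatorname{Re}(NF_0)\ge cu$ on $\mathbb T$ for some $c>0$. Then the method converges. If $H$ is nonsingular, the convergence is R-linear and the errors are $O(\rho^k)$.*

**Proof.** Let $a=\mathcal U\tilde e$, and let $a^{[T]}$ be its truncation to $k\le T$. Put $\tilde f_k=\rho^{-k}f_k$, a summable sequence. Filters do not depend on future terms, so (2.4) and (3.1) give

$$\big\langle a^{[T]},\ \mathcal V(z)F_H(\rho z)\,\mathcal U(z)^{-1}a^{[T]}\big\rangle\le\big\langle a^{[T]},\mathcal V\tilde f\big\rangle .$$

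On $\mathbb T$ we have $\mathcal V/\mathcal U=N/|\mathcal U|^2$. By hypothesis, $\operatorname{Re}(N(z)F_\lambda(\rho z))\ge c_1(|1-z|^2+\lambda)$ for all eigenvalues $\lambda$, with some $c_1>0$. Parseval's identity therefore gives

$$\|a_T\|^2+\sum_{k\le T}\big(\|a_k-a_{k-1}\|^2+\|Ba_k\|^2\big)\le c_2\max_{k\le T}\|a_k\|,$$

with $c_2$ independent of $T$. Thus $a$ is bounded, and $(a_k-a_{k-1})$ and $(Ba_k)$ are square summable. Applying $1/\mathcal U$ shows that $\tilde e$ has the same three properties.

Let $H$ be nonsingular. Then $\tilde e\in\ell^2$, so $e_k$ tends to zero and is $O(\rho^k)$. By (2.3) and $|h|<\rho$, the same holds for $\xi_k-x^*$. If $\rho=1$, the strict inequalities persist, with the same $\gamma_j$, for some $\rho<1$. This gives R-linear convergence.

Let $H$ be singular, so that $\rho=1$. By (2.3), both $\zeta_k=\xi_k-x^*$ and $d_k$ are square summable. For $k\ge1$ the vectors $v_k=e_k+d_k/(1+r)$ satisfy $v_{k+1}-v_k=B^{\mathrm T}\zeta_k-d_k$ and $\langle v_k,d_k\rangle\ge0$. Hence

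$$\|v_{k+1}\|^2-\|v_k\|^2\le2\langle Be_k,\zeta_k\rangle+\frac2{1+r}\langle d_k,B^{\mathrm T}\zeta_k\rangle+\|B^{\mathrm T}\zeta_k-d_k\|^2 .$$

The right-hand side is absolutely summable. So $\|v_k\|$ has a limit, and therefore so does $\|y_k-y^*\|$. This holds for every solution $(x^*,y^*)$.

A cluster point $\bar y$ of $(y_k)$ satisfies $B\bar y=By^*$. It also satisfies $w^*\in C(\bar y)$, because the graph of $C$ is closed. Thus $(x^*,\bar y)$ is a solution, and $y_k\to\bar y$. □

The constant multiplier settles the maximal monotone case. Define

$$\Lambda(h,r)=\begin{cases}2(1+h),&(1+r)(1-h^2)\ge4h(1-r),\\[1mm]
\dfrac{(1-h)(1-r)}{(1-hr)^2}\Big(\sqrt{2h(1+r)}+\sqrt{(1+h)(1+hr)}\Big)^2,&\text{otherwise}.\end{cases}$$

**Theorem 3.1.** *Assume (2.2). If $\lambda_{\max}<\Lambda(h,r)$, the method converges for every maximal monotone $C$, and it does so R-linearly if $B$ has full column rank. For every $\lambda\ge\Lambda(h,r)$ there is a solvable problem with $m=n=2$, linear monotone $C$ and $\lambda_{\max}=\lambda$ on which it does not converge.*

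**Proof.** Put $\eta=(1+r)/(1-r)$ and $\nu=(1-hr)/(1-r)=(1+h+\eta\varepsilon)/2$. On $\mathbb T$ we have $|z-h|^2=\varepsilon^2+2hu$, and (2.4) gives

$$\operatorname{Re}F_\lambda=\frac{(1-r^2)\,\varphi_\lambda(u)}{|z-h|^2|z+r|^2},\qquad\varphi_\lambda(u)=u(\varepsilon^2+2hu)+\lambda(\eta\varepsilon-\nu u).$$

Let $u_0=\eta\varepsilon/\nu\in(0,2)$. For $\lambda>0$, the function $\varphi_\lambda$ is positive on $[0,2]$ exactly when $\lambda$ is less than the minimum over $(u_0,2]$ of

$$\Phi(u)=\frac{u(\varepsilon^2+2hu)}{\nu(u-u_0)} .$$

We have $\Phi(2)=2(1+h)$ and $\varphi_{2(1+h)}(u)=(2-u)\big(\eta(1-h^2)-2hu\big)$. So the minimum is $2(1+h)$ if $\eta(1-h^2)\ge4h$.

Otherwise $h>0$, and $\Phi$ takes a value below $\Phi(2)$ in $(u_0,2)$. Since

$$\nu\,\Phi(u)=2h(u-u_0)+4hu_0+\varepsilon^2+\frac{u_0(\varepsilon^2+2hu_0)}{u-u_0}$$

is convex on $(u_0,\infty)$, its minimizer there lies in $(u_0,2)$. The minimum of $\Phi$ is then $\nu^{-1}\big(\sqrt{2hu_0}+\sqrt{2hu_0+\varepsilon^2}\big)^2$, which equals $\Lambda(h,r)$.

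Finally, $\operatorname{Re}F_0=(1-r^2)u/|z+r|^2$. Lemma 3.2 with $N=1$ and $\rho=1$ now proves the first assertion.

If $\lambda\ge\Lambda(h,r)$, then $\operatorname{Re}F_\lambda(z)\le0$ at some $z\in\mathbb T\setminus\{1\}$. Identify $\mathbb R^2$ with $\mathbb C$. Take $B=\sqrt{\lambda/\varepsilon}\,I$ and $p=q=0$, and let $C$ be multiplication by $-F_\lambda(z)$. This operator is monotone, and (2.5) is a nonconvergent orbit. □

**Corollary 3.1.** *Let $r=h$, and let the first two conditions in (1.3) hold. For given $A,Q$ and $B\ne0$ of any rank, the method converges on every solvable problem (1.1) if and only if $\lambda_{\max}<2(1+h)$.*

**Proof.** Since $(1+h)^2\ge4h$, we have $\Lambda(h,h)=2(1+h)$. Apply Theorem 3.1 and (2.6). □

For $r=0$ and $h>\sqrt5-2$, Theorem 3.1 requires $\tau\mu_{\max}<(\sqrt{2h}+\sqrt{1+h})^2$, a number below $8$. Thus no argument that uses only monotonicity can justify large steps in the ordinary projected iteration. We now use convexity.

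For the rest of this section, $r=0$ and $C=\partial g$. For a Laurent series $N$ with real summable coefficients, put

$$P=\operatorname{Re}\big(N(1-\bar z)\big),\qquad R=\operatorname{Re}N,\qquad\Delta=|z-h|^2 .$$

These functions are even in $\theta$, so we take $\theta\in[0,\pi]$. Since $\bar z-h=\varepsilon-(1-\bar z)$,

$$\Delta\operatorname{Re}(NF_\lambda)=\Psi_\lambda:=(\Delta-\lambda)P+\lambda\varepsilon R.\tag{3.3}$$

For $N=1$ we have $P=u=2\sin^2(\theta/2)$. For $N=1-z^j$ we have

$$P_j=2\sin\frac\theta2\Big(\sin\frac\theta2+\sin\frac{(2j-1)\theta}2\Big),\qquad R_j=1-\cos j\theta.\tag{3.4}$$

**Lemma 3.3.** *Let $N^0=\sum_{j\ne0}\gamma_j(1-z^j)$ with summable $\gamma_j\ge0$ and $\gamma_{-1}>0$. Suppose that $P\ge0$ and $\Psi_\Lambda\ge0$ on $\mathbb T$ for this series and some $\Lambda>0$. Then the method converges whenever $\lambda_{\max}<\Lambda$, and it does so R-linearly if $B$ has full column rank.*

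**Proof.** For $0<\lambda<\Lambda$ we have $\Psi_\lambda=(1-\lambda/\Lambda)\Delta P+(\lambda/\Lambda)\Psi_\Lambda\ge0$. At a zero of $\Psi_\lambda$ we have $P=\Psi_\Lambda=0$, and hence $R=0$. Since $R\ge\gamma_{-1}u$, this happens only at $z=1$, where $F_\lambda=\lambda/\varepsilon>0$.

By compactness, for small $c>0$ the $1$-multiplier $N=N^0+c$ satisfies $\operatorname{Re}(NF_\lambda)>0$ on $\mathbb T$ for all positive eigenvalues $\lambda$. Also $\operatorname{Re}(NF_0)=P+cu\ge cu$. Apply Lemma 3.2. □

When $h$ is near $1$, (3.3) forces $P$ to be small wherever $\Delta<\lambda$. The next lemma makes $P$ vanish on an entire arc.

**Lemma 3.4.** *For $\theta_0\in(0,\pi/2]$ there is a series $N^0=\gamma_\infty+\sum_{j\ne0}\gamma_j(1-z^j)$ with nonnegative coefficients and $\sum|j|\gamma_j<\infty$ such that $P\ge0$ on $[0,\pi]$ and $P=0$ on $[0,\theta_0]$. Moreover:*

**(a)** *if $\theta_0=\pi/2$, then $\gamma_\infty=0$, $\gamma_{-1}=1$ and $P=2\sin(\theta/2)\,|2\cos\theta|^{3/2}$ on $[\pi/2,\pi]$;*

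**(b)** *if $\theta_0<\pi/2$, then $\gamma_\infty>0$.*

**Proof.** Let $b_k=\binom{3/2}{k}=O(k^{-5/2})$ and $\nu_k=4k-3$ for $k\ge0$. The binomial series gives

$$\phi(\theta):=\sum_{k\ge0}b_k\sin\frac{\nu_k\theta}2=\operatorname{Im}\Big(e^{-3i\theta/2}(1+e^{2i\theta})^{3/2}\Big)=\begin{cases}0,&|\theta|\le\pi/2,\\ |2\cos\theta|^{3/2},&\pi/2\le\theta\le3\pi/2.\end{cases}$$

We have $(-1)^kb_k>0$ for $k\ne1$, and $\sum_k(-1)^kb_k=0$. Therefore $b_1=\sum_{k\ne1}|b_k|$.

Put $s=\pi/2-\theta_0$, and let $\tilde\phi(\theta)$ be the mean of $\phi$ over $[\theta-s,\theta+s]$, with $\tilde\phi=\phi$ if $s=0$. Then $\tilde\phi\ge0$ on $[0,\pi]$ and $\tilde\phi=0$ on $[0,\theta_0]$. For $s>0$ its coefficients are $\tilde b_k=b_k\sin(\nu_ks/2)/(\nu_ks/2)$. Since $|\sin(\nu_ks/2)|<|\nu_k|\sin(s/2)$ for $k\ne1$, the number

$$\gamma_\infty=\tilde b_1-\sum_{k\ne1}|\tilde b_k|$$

is positive for $s>0$, and it is zero for $s=0$.

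For $k\ne1$ with $\tilde b_k\ne0$, put $j_k=(1+\nu_k\operatorname{sgn}\tilde b_k)/2$, a nonzero integer. Define $N^0=\gamma_\infty+\sum_{k\ne1}|\tilde b_k|(1-z^{j_k})$. By (3.4), $P=2\sin(\theta/2)\,\tilde\phi(\theta)$. For $s=0$, the index $j_k=-1$ occurs only for $k=0$, and $b_0=1$. □

We can now state the main result. Let $h_0=(\sqrt5-1)/2$.

**Theorem 3.2.** *Let $r=0$, $|h|<1$ and $B\ne0$, and let $Q/\tau$ be positive definite. For given $A,B,Q$, call the method* globally convergent *if it converges for all $g,p,q$ such that (1.1) with $C=\partial g$ is solvable.*

**(1)** *For $-1<h\le h_0$, it is globally convergent if and only if $\lambda_{\max}<2(1+h)$.*

**(2)** *For $h_0\le h\le4/5$, it is globally convergent if and only if $\lambda_{\max}<1+h+1/h$.*

**(3)** *For $4/5<h<1$, it is globally convergent if $\lambda_{\max}<2+(1-h)^{2/5}$, and it is not if $\lambda_{\max}\ge1+h+1/h$. For every $\lambda\ge2+13(1-h)^{1/3}$ there are data with $m=n=4$ and $\lambda_{\max}=\lambda$ for which it is not globally convergent.*

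*Under the sufficient conditions, the convergence is R-linear if $B$ has full column rank.*

**Proof.** We first prove the sufficiency statements, using Lemma 3.3. Put $t=1+2\cos\theta\in[-1,3]$. Then $\Delta=1+h+h^2-ht$, and (3.4) gives

$$(P_{-1},P_2,P_3)=u\,(1-t,\ 1+t,\ t^2-t),\qquad(R_{-1},R_2,R_3)=u\,(1,\ 1+t,\ t^2).$$

For (1), take $\Lambda=2(1+h)$ and $N^0=(1-z^{-1})+(1-z^2)$. Then $P=2u$, $R=u(2+t)$ and

$$\Psi_\Lambda=2(1-h-h^2)\,u\,(1+t)\ge0 .$$

For (2), take $\Lambda=1+h+1/h$ and $s=(1-h^3)/h^2$. As $h$ increases from $h_0$ to $4/5$, $s$ decreases from $2$ to $61/80$. So

$$N^0=(2+s)(1-z^{-1})+(3s-2)(1-z^2)+(2-s)(1-z^3)$$

has nonnegative weights. We find

$$P=u\big(4s-(2-s)t(3-t)\big)\ge\frac{25s-18}4\,u\ge0,\qquad R-P=4ut .$$

Since $\Delta-\Lambda h=-ht$ and $\Lambda\varepsilon=hs$, it follows that

$$\Psi_\Lambda=-htP+hs(R-P)=h(2-s)\,u\,t^2(3-t)\ge0 .$$

For (3), take $\Lambda=2+\varepsilon^{2/5}$ and the series of Lemma 3.4(a). On $[0,\pi/2]$ we have $\Psi_\Lambda=\Lambda\varepsilon R\ge0$. On $[\pi/2,\pi]$, put $s=-2\cos\theta\ge0$ and $b=\Lambda-1-h^2$. There $R\ge u\ge\sqrt2\sin(\theta/2)$ and $\Delta-\Lambda=hs-b$. Maximizing $s^{3/2}(b-hs)$ over $s\ge0$ gives

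$$\frac{\Psi_\Lambda}{\sin(\theta/2)}\ge2\sqrt2\,\varepsilon-2s^{3/2}(b-hs)\ge2\sqrt2\,\varepsilon-\frac45\Big(\frac3{5h}\Big)^{3/2}b^{5/2}.$$

Because $\varepsilon<1/5$, we have $b\le\varepsilon^{2/5}+2\varepsilon\le\frac95\varepsilon^{2/5}$. The last term is thus at most $\frac45(\frac34)^{3/2}(\frac95)^{5/2}\varepsilon<2.3\,\varepsilon$, and $\Psi_\Lambda\ge0$.

We turn to necessity. In (1) it follows from (2.6).

Next let $0<h<1$ and $\lambda=\lambda_{\max}\ge1+h+1/h$, and let $v$ be a corresponding unit eigenvector of $H$. Put $\ell=\lambda/(1-h^3)$ and $c=1+h^2\ell$. Take $p=0$ and $q=-cv$, and let $g$ be the indicator function of $\{y:v^{\mathrm T}y\ge0\}$. This problem has the solution $y^*=cv/\|Bv\|^2$, $x^*=-By^*$. For iterates $y_k=\eta_kv$ and $\xi_k=s_kBv/\|Bv\|^2$, the method becomes

$$\eta_{k+1}=\max\{0,\ \eta_k+s_k+c\},\qquad s_{k+1}=hs_k-\lambda\eta_{k+1}.$$

The hypothesis on $\lambda$ says that $\ell h(1-h)\ge1$, which also implies $\ell(1-h^2)\ge2$. Hence $(\eta_k,s_k)$ runs through the cycle

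$$(1,-\ell)\ \to\ (0,-h\ell)\ \to\ (0,-h^2\ell)\ \to\ (1,-\ell).$$

This proves necessity in (2) and the corresponding claim in (3).

It remains to treat $\lambda\ge2+13\varepsilon^{1/3}$. By (2.6) we may assume $\lambda<4$, so that $b:=(16\varepsilon)^{1/3}<\pi/6$. Choose $T\in\{6,10,14,\dots\}$ such that $a=\pi/T$ lies in $[b,5b/3]$. Then $\lambda\ge2+3a$.

Put $\theta_\pm=\pi/2\pm a$ and $z_\pm=e^{i\theta_\pm}$. Then $z_\pm^T=1$, and $\Delta_\pm=|z_\pm-h|^2\le2+2a$. In $\mathbb C^2=\mathbb R^4$ take $B=\sqrt{\lambda/\varepsilon}\,I$, $p=q=0$ and

$$y_k=(c_+z_+^k,\ c_-z_-^k),\qquad c_\pm^2=\frac{\Delta_\pm}{2\sin(\theta_\pm/2)\,(\lambda-\Delta_\pm)} .$$

Define $\xi_k$ and $w_k$ in each complex coordinate by (2.5). For $1\le j<T$ and $\nu=2j-1$, formulas (3.3) and (3.4) give

$$\langle w_k,y_k-y_{k-j}\rangle=\sqrt2\cos\frac a2+2\sin\frac{\nu\pi}4\cos\frac{\nu a}2-\sum_\pm\frac{\lambda\varepsilon R_j(\theta_\pm)}{2\sin(\theta_\pm/2)(\lambda-\Delta_\pm)} .$$

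Since $2\sin(\theta_\pm/2)\ge1$ and $\lambda-\Delta_\pm\ge a$, the last sum is at most $16\varepsilon/a\le a^2$. For $\nu=1$, the first two terms add up to $2\sqrt2\cos(a/2)>a^2$. For $3\le\nu\le2T-3$ they add up to at least

$$\sqrt2\Big(\cos\frac a2-\cos\frac{3a}2\Big)=2\sqrt2\,\sin a\,\sin\frac a2\ge a^2,$$

because $a\le\pi/6$.

Hence $w_k$ lies in the normal cone at $y_k$ of the polytope $\Omega=\operatorname{conv}\{y_0,\dots,y_{T-1}\}$. So $(y_k)$ is a nonconstant periodic orbit when $g$ is the indicator function of $\Omega$. The problem is solvable, since $0\in\Omega$. □

For $h>h_0$ we have $1+h+1/h<2(1+h)$. Thus $h_0$ is the exact limit up to which (1.3) survives projection, and beyond it a single linear inequality can cause cycling. We finish with the rate of convergence.

**Theorem 3.3.** *For each $\sigma\in[1/2,1)$ there is $c_\sigma>0$ with the following property. Let $r=0$ and $C=\partial g$, let $B$ have full column rank, and assume (2.2), $0\le h<1$ and $\lambda_{\max}\le\sigma(1+h^2)$. Then the errors of $x^{(k)}$ and $y^{(k)}$ are $O(\rho^k)$, where*

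$$\rho=1-c_\sigma\min\Big\{1-h,\ \frac{\lambda_{\min}}{1-h}\Big\}.$$

**Proof.** Define $\theta_0\in[\pi/3,\pi/2)$ by $1-\cos\theta_0=\sigma$. Take $N^0$ from Lemma 3.4(b), scaled so that $\gamma_\infty=2$, and let $P^0$ be its function $P$. The number $M=\sum|j|\gamma_j$ depends only on $\sigma$. Put

$$a=\frac15\min\Big\{\varepsilon,\frac{\lambda_{\min}}\varepsilon\Big\},\qquad\delta=\frac a{8(M+1)},\qquad\rho=1-\delta,$$

$$N(z)=\sum_{j\ne0}\gamma_j\big(1-\rho^{|j|}z^j\big)+2-\frac{az}{1-(1-a)z}.$$

Since $\sum_{j\ge1}a(1-a)^{j-1}\rho^{-j}=a/(a-\delta)\le2$, this is a $\rho$-multiplier. The last fraction in $N$ has modulus at most $1$ on $\mathbb T$, so $1\le R\le2M+3$. From $1-\rho^{|j|}\le|j|\delta$ we obtain

$$|P-P^0-a\psi|\le2\delta M,\qquad\psi=\operatorname{Re}\frac{1-z}{1-(1-a)z}=\frac{(2-a)u}{a^2+2(1-a)u}.$$

We have $0\le\psi\le3/2$, and $\psi\ge1/2$ if $|1-z|\ge a$. Consequently

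$$P-\delta R>a\big(\psi-\tfrac12\big)\ \text{ on }[0,\pi],\qquad P<2a\ \text{ on }[0,\theta_0].\tag{3.5}$$

Put $h'=h/\rho$, $\varepsilon'=1-h'$ and $\Delta'=|z-h'|^2$. Then $4a\le\varepsilon-\delta\le\varepsilon'\le\varepsilon$, and in particular $\rho>h$. As $\rho F_\lambda(\rho z)=1-\bar z-\delta+\lambda/(z-h')$, we have

$$E:=\rho\operatorname{Re}\big(N(z)F_\lambda(\rho z)\big)=P-\delta R+\frac\lambda{\Delta'}(\varepsilon'R-P).$$

We show that $E>0$ for $\lambda_{\min}\le\lambda\le\lambda_{\max}$. On $[0,\theta_0]$, (3.5) gives $\varepsilon'R-P\ge\varepsilon'/2$. There are three cases.

- If $\theta\le\theta_0$ and $|1-z|\ge a$, then $P-\delta R>0$, and so $E>0$.
- If $\theta\le\theta_0$ and $|1-z|<a$, then $\Delta'\le(\varepsilon'+a)^2\le2\varepsilon'^2$. So $E>-a/2+\lambda_{\min}/(4\varepsilon)>0$.
- If $\theta>\theta_0$, then $|1-z|>1>a$, so $P-\delta R>0$. Also $\Delta'\ge(1+h'^2)(1-\cos\theta_0)\ge\lambda$. Hence
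$$E=\Big(1-\frac\lambda{\Delta'}\Big)(P-\delta R)+\frac\lambda{\Delta'}(\varepsilon'-\delta)R>0.$$

Lemma 3.2 completes the proof, with $c_\sigma=1/(40(M+1))$. □

**Corollary 3.2.** *Let $r=0$, let $B$ have full column rank and let $Q$ be positive definite. Put $\kappa=\mu_{\max}/\mu_{\min}$, and choose*

$$h=1-\frac1{\sqrt\kappa},\qquad\tau=\frac1{2\sqrt{\mu_{\min}\mu_{\max}}}.$$

*Then, for every $C=\partial g$, the errors are $O\big((1-c/\sqrt\kappa)^k\big)$ with an absolute constant $c>0$.*

**Proof.** The problem is solvable because $B^{\mathrm T}A^{-1}B+\partial g$ is maximal and strongly monotone [4]. We have $\lambda_{\max}=1/2$ and $\lambda_{\min}/(1-h)=1/(2\sqrt\kappa)$. Apply Theorem 3.3 with $\sigma=1/2$. □

**Remark 3.1.** Up to the constant $c_\sigma$, Theorem 3.3 cannot be improved even for $g=0$. In that case the roots of $\chi_{\lambda_{\min}}$ are eigenvalues of the iteration matrix, and one of them has modulus at least $1-4\min\{\varepsilon,\lambda_{\min}/\varepsilon\}$. Indeed, their product is $h$, so one has modulus at least $1-\varepsilon$. This suffices unless $t=2\lambda_{\min}/\varepsilon<\varepsilon/2$, and then $\chi_{\lambda_{\min}}(1-t)<0<\chi_{\lambda_{\min}}(1)$. Since $\lambda_{\min}/\varepsilon=\tau\mu_{\min}$, a constant bound on $\tau\mu_{\max}$ allows no factor better than $1-O(1/\kappa)$.

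## 4. Examples

The values in this section are evaluated from the formulas above.

**Example 4.1.** Table 1 compares the admissible steps for positive definite $Q$.

**Table 1.** Thresholds for $\tau\mu_{\max}$.

| | $h=0.5$ | $h=0.8$ | $h=0.99$ |
|---|---|---|---|
| $C=0$, $B$ of full column rank [14] | 6 | 18 | 398 |
| all maximal monotone $C$, $r=h$ | 6 | 18 | 398 |
| all $C=\partial g$, $r=0$ | 6 | 15.25 | between 215.8 and 300.1 |
| all maximal monotone $C$, $r=0$ | 4.95 | 6.79 | 7.94 |

**Example 4.2.** In total variation denoising, $A=Q=I$, $q=0$, $B^{\mathrm T}$ is a discrete gradient, and $g$ is the indicator function of a product $\Omega$ of discs. The matrix $B$ has a large kernel. With constant steps $s,\tau>0$, the iteration of [22] can be written as

$$\xi_k=\frac{\xi_{k-1}+s(p-By_k)}{1+s},\qquad y_{k+1}=\Pi_\Omega\big(y_k+\tau B^{\mathrm T}\xi_k\big).$$

This is (2.1) with $r=0$ and $h=1/(1+s)$. By Theorem 3.2, both sequences converge if

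$$s\tau\|B\|^2<\begin{cases}4+2s,&s\ge h_0,\\3+3s+s^2,&1/4\le s\le h_0,\\(1+s)\Big(2+\big(\tfrac s{1+s}\big)^{2/5}\Big),&0<s<1/4.\end{cases}$$

Thus the dual step $\tau$ may be arbitrarily large when the primal step $s$ is small.

**Example 4.3.** Let $B$ have full column rank. The optimal parameters for $C=0$ [2] give $h=\rho_*^2$ and $\lambda_{\max}=(1+\rho_*)^2$, where $\rho_*=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For $\rho_*>0$, the inequality $\lambda_{\max}<1+h+1/h$ is equivalent to $\rho_*^3<1/2$, which implies $h<4/5$. By Theorem 3.2, the iteration with $r=0$ and these parameters is globally convergent exactly when

$$\kappa<\Big(\frac{2^{1/3}+1}{2^{1/3}-1}\Big)^2\approx75.6 .$$

For larger $\kappa$, one half-space constraint can produce a cycle of period three. By Corollary 3.1, the same parameters with $r=h$ give convergence for every $\kappa$.

## 5. Conclusions

With the weight $r=h$, the convergence theorem of Li and Ma holds for every solvable problem with a maximal monotone (2,2) block, whatever the rank of $B$. For the ordinary projected or proximal iteration, we have found the exact condition for convergence with all subdifferential blocks when $h\le4/5$. We have also shown that this iteration attains square-root acceleration when $B$ has full column rank.

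For $4/5<h<1$ we have not found the exact threshold. We have shown that the best bound on $\lambda_{\max}$ valid for all data lies between $2+(1-h)^{2/5}$ and $\min\{1+h+1/h,\ 2+13(1-h)^{1/3}\}$. Its value in this range, and the best constant in Corollary 3.2, remain open.
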